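# Sharp Simulation Lower Bounds for the Exponential Integrals of Hölder Continuous Gaussian Random Fields with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

We study how many simulations are needed to estimate $P(\int_T e^{\sigma(t)f(t)+\mu(t)}dt>e^b)$ with fixed relative error as $b\to\infty$. Here $T=[0,1]^d$, the functions $\mu,\sigma$ are known and $\beta$-Hölder with $\beta\le 1/2$, and $f$ is a standardized Gaussian field with an unknown $2\beta$-Hölder covariance. One replicate is a sample path together with its conditioned versions at one adaptively chosen location. The optimal worst-case number of replicates is of order $b^2$ if $d>4\beta$, and is $b^{\gamma+o(1)}$ with $\gamma=d(d+4\beta)/(\beta(3d+4\beta))$ otherwise. With unconditioned paths only and a small prescribed error, the order is $b^2\log b$, and we find the constant as the error tends to zero. Importance sampling averages whose likelihood ratio does not depend on the covariance need $\exp\{\Theta(b\log b)\}$ replicates in the worst case. Among them, the estimator of Liu and Xu attains the optimal constant in the exponent. All bounds count replicates, not arithmetic operations.

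## 1. INTRODUCTION

Let $f$ be a continuous Gaussian field on $T=[0,1]^d$ with mean zero, variance one and covariance $C$. For deterministic functions $\mu$ and $\sigma>0$, put $\sigma_T=\max_T\sigma$ and

$$\mathcal I=\int_T e^{\sigma(t)f(t)+\mu(t)}dt,\qquad w(b)=P(\mathcal I>e^b).\tag{1}$$

Fix $\eta\in(0,1)$ and $\delta\in(0,1/2)$. We ask how many simulations of $f$ an estimator $\hat w$ needs in order that

$$P(|\hat w/w(b)-1|>\eta)<\delta,\tag{2}$$

when nothing is known about $C$ beyond a Hölder condition.

### 1.1. Motivations

The integral (1) describes large lognormal portfolios and Asian options. For general Hölder fields, [Liu and Xu 2014a] estimate $w(b)$ under a change of measure with likelihood ratio

$$Z(f)=\int_T\exp\{u_tf(t)-u_t^2/2\}\,dt,\tag{3}$$

where $u_t=b/\sigma_T+O(\log b)$ is explicit. Their proof of weak efficiency shows that $e^{O(b\log b)}$ replicates suffice. They stress that one scheme serves the whole class, which matters when the local structure of $C$ is hard to obtain. They leave open how much its efficiency can be improved.

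The ratio (3) does not involve $C$. The covariance is used only to condition the field on a value $x$ at a location $\tau$, that is, to produce

$$f(\cdot)+(x-f(\tau))\,C(\cdot,\tau).\tag{4}$$

This raises two questions. Can another likelihood ratio that is free of $C$ do better? And what can the best procedure of any kind extract from the simulator (4)?

### 1.2. Literature and contribution

For smooth homogeneous fields, [Liu 2012] gives the asymptotics of $w(b)$, and [Liu and Xu 2014b] give a polynomial time estimator that uses the spectral moments of $C$. For the supremum of a Hölder field, likelihood ratios that involve only the marginal laws already give polynomial relative variance, or bounded relative variance under further regularity [Adler et al. 2012; Li and Liu 2015; Li and Xu 2018]. Lower bounds for a given change of measure appear in [Chatterjee and Diaconis 2018], and for a family of changes of measure for heavy-tailed walks in [Bassamboo et al. 2007]. For exponential integrals over the whole Hölder class, we know of no earlier lower bound and no improvement on $e^{O(b\log b)}$.

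We answer both questions in the worst-case sense. Among likelihood ratios free of $C$, the choice (3) is optimal to leading order in the exponent. Unrestricted use of the same simulator needs only polynomially many replicates, and the optimal power of $b$ has a transition at $d=4\beta$. For Lipschitz covariances it is $6/5$ on the interval and $2$ in all higher dimensions.

Several ingredients are borrowed. Writing moments of $\mathcal I$ as integrals over point configurations is standard in multiplicative chaos [Kahane 1985], and [Komorowski and Wiśniewolski 2026] use a Poisson version for lower tails. We compare the resulting Gibbs measure with product measures as in [Chatterjee and Dembo 2016; Austin 2019], using Maurey's sampling argument [Pisier 1981]. One of our constructions is related to the central mode of a Gaussian mixture with equidistant means [Edelsbrunner et al. 2013]. The reductions to testing follow Le Cam's method [Tsybakov 2009].

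Section 2 states the results and algorithms. Section 3 proves the theorems, and Section 4 proves the lemmas.

## 2. MAIN RESULTS

### 2.1. Preliminaries

Fix $\beta\in(0,1/2]$, $\kappa_H>0$ and $0<\sigma_0\le\sigma_T$. We use the conditions of [Liu and Xu 2014a] with uniform constants.

**A1.** The field $f$ is continuous, with mean zero and variance one.

**A2.** $|\mu(s)-\mu(t)|+|\sigma(s)-\sigma(t)|\le\kappa_H|s-t|^\beta$. Also $|\mu|\le\kappa_H$, $\sigma\ge\sigma_0$ and $\max\sigma=\sigma_T$.

**A3.** $|C(s,t)-C(s',t)|\le\kappa_H|s-s'|^{2\beta}$.

For $\beta>1/2$, condition A3 would force $C\equiv1$.

*Definition 2.1.* A procedure knows $b,\mu,\sigma$ and the constants above, but not $C$. It may randomize and compute without limit. A *replicate at $\tau$* consists of a fresh path $f$ and the function $C(\cdot,\tau)$, or equivalently of the paths (4) for all $x$. In each of the following cases we take the least $n$ for which (2) can be guaranteed under A1–A3.

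- $n_*(b)$: the procedure uses $n$ replicates at adaptively chosen locations.
- $n_{\rm ord}(b)$: the procedure uses only $n$ independent paths of $f$.
- $n_{\rm IS}(b)$: the estimator averages $n$ independent copies of $1_{(\mathcal I>e^b)}/Z(f)$ drawn under $dQ=Z\,dP$. The functional $Z\ge0$ does not depend on $C$, is positive on $\{\mathcal I>e^b\}$, and has $EZ(f)=1$ for every $C$ satisfying A1 and A3.

Thus $n_*$ covers every choice of the laws of $\tau$ and $f(\tau)$, every adaptive tuning of them, and every way of processing the output.

### 2.2. The optimal numbers of replicates

Put

$$V=\frac d{2\beta}\ge1,\qquad \gamma=\frac{2V(V+2)}{3V+2}=\frac{d(d+4\beta)}{\beta(3d+4\beta)}.$$

**THEOREM 2.2.** *Consider the class A1–A3, and let $b\to\infty$ with $\eta,\delta$ fixed.*

*(i) If $d>4\beta$, then $cb^2\le n_*(b)\le Kb^2$ for some positive constants $c,K$.*

*(ii) If $d\le4\beta$, then $n_*(b)=b^{\gamma+o(1)}$.*

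Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $q_\delta=\Phi^{-1}(1-\delta/2)$.

**THEOREM 2.3.** *For the class A1–A3, the lower and upper limits as $b\to\infty$ of*

$$n_{\rm ord}(b)\Big/\Big(\frac d{2\beta}\cdot\frac{q_\delta^2\,b^2\log b}{\sigma_T^4\,\eta^2}\Big)$$

*both tend to $1$ as $\eta\to0$.*

**THEOREM 2.4.** *For the class A1–A3,*

$$\lim_{b\to\infty}\frac{\log n_{\rm IS}(b)}{b\log b}=\frac d{2\beta\sigma_T^2},$$

*and the likelihood ratio (3) attains this rate.*

*Remark 2.5.* All three lower bounds hold already for $\mu\equiv0$ and constant $\sigma$. They are worst-case bounds, and the hard covariances depend on $b$. The upper bounds treat paths as observable functions. The algorithms below use high-dimensional integrals, and we make no claim about their running time.

### 2.3. The algorithms

Let $L=\log b$, $k=\lceil b/\sigma_T^2\rceil$ and $\lambda(dt)=e^{\mu(t)}dt$. Write $f(t)=\langle\mathbf e(t),\xi\rangle$, where the $\mathbf e(t)$ are unit vectors in a Hilbert space and $\xi$ is isonormal. Put $v(t)=\sigma(t)\mathbf e(t)$. For a vector $z$, define

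$$F(z)=\log\int e^{\langle v(t),z\rangle}\lambda(dt),\qquad \rho_z(dt)=e^{\langle v(t),z\rangle-F(z)}\lambda(dt).$$

For a configuration $\mathbf t=(t_1,\dots,t_k)\in T^k$, let $S=\sum_iv(t_i)$ and

$$\Gamma(\mathbf t)=\frac{e^{-kb}}{k\sigma_T}\,e^{|S|^2/2}\,\varphi\Big(\frac{b-F(S)}{\sigma_T}\Big),\qquad \bar w=\int\Gamma\,d\lambda^k.\tag{5}$$

We will show that $w(b)\sim\bar w$. Note that $\Gamma(\mathbf t)$ is an explicit function of $C(\cdot,t_1),\dots,C(\cdot,t_k)$. Partition $T$ into $N\asymp b^V$ equal cubes $T_1,\dots,T_N$, called cells.

**Algorithm 1.** From $n$ paths, form $\hat C(s,t)=1-\frac1{2n}\sum_{l}(f_l(s)-f_l(t))^2$. Substitute $\hat C$ for $C$ in (5) to get $\hat\Gamma$. Output $\hat w_1=\int\hat\Gamma\,d\lambda^k$.

**Algorithm 2.** Run Algorithm 1 with $n=\lceil2Vk^2\rceil$. Draw $\lceil b^{2/3}\rceil$ independent configurations from $\hat\Gamma\lambda^k/\hat w_1$. For each, request replicates at its $k$ points and compute $\Gamma$ exactly. Output the average of $\hat w_1\Gamma/\hat\Gamma$.

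**Algorithm 3** (for $V\le2$). Fix $\epsilon>0$, and let $n=\lceil b^{\gamma+\epsilon}\rceil$ and $J=\lceil n/N\rceil$.

1. Request replicates on a grid of mesh $\asymp n^{-1/d}$. In each cell $T_j$, also request replicates at $J$ independent points drawn from $\nu_j\propto1_{T_j}e^{k\sigma_T\sigma}\lambda$.
2. Let $\Pi$ project onto the orthogonal complement of the vectors $\mathbf e(\tau)$ at all these locations. Kriging gives the functions $\langle v(s),(I-\Pi)v(t)\rangle$ and, for $n$ of the paths, the residuals $\langle\Pi v(t),\xi_l\rangle$.
3. In (5), replace $F(S)$ by $F(S-\Pi S)$, and replace $|S|^2$ by
$$|S-\Pi S|^2+\min\Big\{b^{\gamma/2},\ \frac1n\sum_{l=1}^n\langle\Pi S,\xi_l\rangle^2\Big\}.$$
Output the resulting integral.

## 3. PROOF OF THE THEOREMS

Throughout, $b$ is large and all estimates are uniform over A1–A3. The positive constants $c,K$ may change from line to line. Lemmas are proved in Section 4.

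We use three standard facts. They follow from the Dudley and Borell–TIS inequalities, the bounded differences inequality, and the norm bound for random matrices; see [Vershynin 2018].

- **F1.** Let $W$ be a centered Gaussian field on a subset of $T$ or $T^2$, with variances at most $\epsilon^2$ and $E(W(s)-W(t))^2\le K|s-t|^{2\beta}$. Then $P(\sup|W|>K\epsilon\sqrt{\log(2+1/\epsilon)}+x)\le2e^{-x^2/2\epsilon^2}$.
- **F2.** Independent random vectors $X_1,\dots,X_k$ in the unit ball of a Hilbert space satisfy $P(|\sum(X_i-EX_i)|>\sqrt k+x)\le e^{-x^2/2k}$.
- **F3.** A $p\times q$ matrix $G$ with independent centered normal entries of variance at most one has $E\|G\|^2\le K(p+q)$. The same holds for symmetric matrices with such entries on and above the diagonal.

Integrating over a cube of side $b^{-1/\beta}$ at the maximizer shows that, for $|z|\le k\sigma_T$,

$$\max_t\langle v(t),z\rangle-KL\le F(z)\le\max_t\langle v(t),z\rangle+K.\tag{6}$$

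If $z/k$ is an average of vectors $v(s)$, this maximum is at least $|z|^2/k$.

With $g$ standard normal and $\sigma_i=\sigma(t_i)$, define

$$\mathcal M=\int e^{|S|^2/2}d\lambda^k,\qquad \pi=\frac{e^{|S|^2/2}\lambda^k}{\mathcal M},\qquad \mathcal M_0=E\Big(\int e^{\sigma g}d\lambda\Big)^k,$$

$$B=\frac12\sum_{i,j}\sigma_i\sigma_j\,(\mathbf e(t_i)-\mathbf e(t_j))^{\otimes2}.$$

**LEMMA 3.1.** *We have $\int e^{\operatorname{tr}B/2}d\pi=\mathcal M_0/\mathcal M\le e^{k(VL+K)}$. There is a set $\mathcal G\subset T^k$ with $\pi(\mathcal G^c)=O(e^{-L^3})$ on which*

*(a) $|S|\ge k\sigma_T-KL$;*

*(b) $\operatorname{tr}B\le(2V+o(1))kL$ and $\|B\|\le(1+o(1))k$.*

*Given an orthogonal projection $\Pi_0$ with $\sup_t|\Pi_0v(t)|^2\le r$, we may also require the following on $\mathcal G$.*

*(c) There is a vector $z$, with $z/k$ an average of vectors $v(s)$, such that $|S-z|\le k^{1/3}$ and $|\Pi_0(S-k\int v\,d\rho_z)|^2\le rk^{1.57}$.*

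**LEMMA 3.2.** $w(b)=(1+o(1))\bar w$.

We will freely remove further sets of $\pi$-measure $O(e^{-L^3})$ from $\mathcal G$. By (a) and (6), $|b-F(S)|\le KL$ on $\mathcal G$. Hence

$$\bar w\ge e^{-kb-KL^2}\mathcal M,\qquad \tilde\pi:=\Gamma\lambda^k/\bar w\le e^{KL^2}\pi.\tag{7}$$

Suppose that $\Gamma'$ is obtained from $\Gamma$ by adding $Y(\mathbf t)$ to $|S|^2/2$ and changing $F(S)$ by an amount that is uniformly $o(1/L)$ on $\mathcal G$. Then $\Gamma'=(1+o(1))e^Y\Gamma$ on $\mathcal G$, and

$$\frac1{\bar w}\int\Gamma'd\lambda^k=(1+o(1))\int_{\mathcal G}e^Yd\tilde\pi+O(e^{KL^2})\int_{\mathcal G^c}e^Yd\pi.\tag{8}$$

In particular, (8) and Lemma 3.2 compare the tail probabilities of two admissible covariances that differ uniformly by $o(1/(bL))$.

**LEMMA 3.3.** *In Algorithm 1, let $n\ge k^2$, $\varsigma^2=Vk^2L/n$ and $Y=\frac12\sum_{i,j}\sigma_i\sigma_j(\hat C-C)(t_i,t_j)$. With probability tending to one, $\hat\Gamma=(1+o(1))e^Y\Gamma$ on $\mathcal G$ and $\int_{\mathcal G^c}\hat\Gamma\,d\lambda^k=o(\bar w)$. Uniformly on $\mathcal G$,*

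$$EY=0,\qquad \operatorname{Var}Y\le(1+o(1))\varsigma^2,\qquad \log Ee^{\pm Y}\le(1+o(1))\varsigma^2/2.$$

### PROOF OF THEOREM 2.2

**The upper bound in (i).** Algorithm 2 uses $2Vk^2+O(b^{5/3})$ replicates. Here $\varsigma^2\le L/2$. By Lemma 3.3 and Markov's inequality, both $\hat w_1/\bar w$ and $\int_{\mathcal G}(\Gamma/\hat\Gamma)d\tilde\pi$ are at most $b^{0.3}$ with probability tending to one.

Condition on such a first stage. The variable $1_{\mathcal G}\hat w_1\Gamma/\hat\Gamma$ has mean $(1+o(1))\bar w$ and second moment

$$\hat w_1\bar w\int_{\mathcal G}(\Gamma/\hat\Gamma)\,d\tilde\pi\le b^{0.6}\bar w^2.$$

The contribution of $\mathcal G^c$ is nonnegative with mean $o(\bar w)$. So the average of $\lceil b^{2/3}\rceil$ terms, divided by $w(b)$, tends to one in probability.

**The upper bound in (ii).** For $1\le V\le2$ we have

$$2+V-\gamma-\gamma/V=\gamma/2,\qquad \gamma\ge6/5,\qquad 0\le\gamma-V\le1/5.\tag{9}$$

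Algorithm 3 uses $O(n)$ replicates. Define $\Pi_0$ like $\Pi$, using only the grid. Then $|\Pi_0v(t)|^2\le r:=Kn^{-1/V}$, and $kr=O(b^{-\epsilon/V})$. Fix $\mathbf t\in\mathcal G$ and take $z$ from Lemma 3.1(c).

Put $U(t)=k\sigma_T-\langle\mathbf e(t),z\rangle\ge0$, so that

$$d\rho_z/d\lambda=\exp\{k\sigma_T\sigma-\sigma U-F(z)\}.$$

On each cell, $U$ oscillates by $O(1)$ by A3, and $\sigma$ oscillates by $O(b^{-1/2})$. Call a cell near if $\min U\le\sqrt b$ on it. On a near cell, $d\rho_z/d\nu_j\le K\rho_z(T_j)$. The other cells have total $\rho_z$-mass $O(e^{-c\sqrt b})$, because $F(z)\ge k\sigma_T^2-Kk^{1/3}$.

Let $W$ be the sum of $J^{-1}(d\rho_z/d\nu_j)(\tau)\,v(\tau)$ over the random locations $\tau$ in near cells. Its mean is the integral of $v\,d\rho_z$ over those cells, and

$$E|\Pi_0(W-EW)|^2\le KrJ^{-1}\sum_j\rho_z(T_j)^2\le Kr/J.$$

Since $\Pi W=0$ and $\Pi\Pi_0=\Pi$, Lemma 3.1(c) and (9) give

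$$E|\Pi S|^2\le K(k^2r/J+rk^{1.57}+1)=o(b^{\gamma/2}).$$

Given the locations, the algorithm adds

$$Y=\tfrac12\big(\min\{b^{\gamma/2},|\Pi S|^2\chi_n^2/n\}-|\Pi S|^2\big)$$

to $|S|^2/2$, where $\chi^2_n$ is a chi-square variable. If $|\Pi S|^2\le b^{\gamma/2}$, then $E|e^Y-1|=o(1)$, because $b^{\gamma/2}=o(\sqrt n)$. Otherwise $Y\le0$. Thus $Ee^Y\le2$ for all $\mathbf t$, and $E|e^Y-1|=o(1)$ uniformly on $\mathcal G$. The change in $F(S)$ is at most $kr=o(1/L)$. By (8), the output divided by $w(b)$ tends to one in probability.

**Building blocks for the lower bounds.** In all lower bounds we take $\mu\equiv0$ and $\sigma\equiv\sigma_T$. The fields are periodic, and we regard $T$ as a torus. A bar denotes an average over $t_1,\dots,t_k$.

For $\ell\ge2$ and $p\in(\mathbb Z/\ell)^d$, put

$$\chi^\ell_p(t)=\prod_{j=1}^d\cos\Big(\frac\pi2\min\{1,\operatorname{dist}(\ell t^j,p^j)\}\Big),$$

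with distance taken modulo $\ell$. Then $\chi^\ell(t)$ is a nonnegative unit vector and is $K\ell$-Lipschitz in $t$. It has at most $2^d$ nonzero coordinates. Their indices are mutual *neighbors*, meaning that their sup-distance is at most one.

Let $u$ be bounded and $K\ell$-Lipschitz, and let $\|A\|\le2$. Since $\min(1,x)\le x^{2\beta}$, the kernel $r\langle u(s),Au(t)\rangle$ contributes at most $Kr\ell^{2\beta}$ to the constant in A3. Put

$$R=L^2/b,\qquad \ell_0=(b/L^3)^{1/2\beta}.$$

The contribution is $o(1)$ whenever $r\le KR$ and $\ell\le\ell_0$.

Suppose that $\chi=\chi^{\ell_1}$, that the $u(t)$ are unit vectors, and that

$$C(s,t)=1-R-r+R\langle\chi(s),\chi(t)\rangle+r\langle u(s),u(t)\rangle$$

is admissible. Lemma 3.1(a) gives $1-|\bar\chi|^2\le K/L$ on $\mathcal G$. So some $i$ has $\langle\chi(t_i),\bar\chi\rangle\ge1-K/L$. Therefore, on $\mathcal G$,

$$\text{all but }Kk/L\text{ of the points lie within sup-distance }3/\ell_1\text{ of some }p/\ell_1.\tag{10}$$

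**LEMMA 3.4.** *Let $\ell\to\infty$ through multiples of $3$, and let $m=2\lfloor d\log\ell\rfloor$. There is a $K\ell$-Lipschitz map $\theta$ from the torus to the unit sphere of $R^m$ such that, uniformly in $y\in R^m$,*

$$\log\int_Te^{\langle y,\theta(t)\rangle}dt\le\frac{|y|^2}{2m}+o(m).\tag{11}$$

*For fixed $a\in(0,1)$ and $\epsilon>0$, and for large $k$ and $\ell$,*

$$\int_{|\bar\theta|^2>\epsilon}e^{akm|\bar\theta|^2/2}\,d\mathbf t\le e^{-ckm}.\tag{12}$$

**The lower bound in (i).** We hide a slightly more correlated patch among many identical patches.

*The fields.* Fix $\vartheta\in(2,V)$. Let $\ell_1=\lfloor b^{\vartheta/d}\rfloor$, $N_1=\ell_1^d$ and $\chi=\chi^{\ell_1}$. Apply Lemma 3.4 with the largest allowed $\ell\le\ell_0/\ell_1$, so that $m\asymp L$. Put $\theta_1(t)=\theta(\ell_1t)$ and $r=m/(2k\sigma_T^2)$. For $h_p\in[0,1/2]$, consider

$$f(t)=\sqrt{1-R-r}\,g+\sum_p\chi_p(t)\Big\{\sqrt{R+rh_p}\,g_p+\sqrt{r(1-h_p)}\,\langle\theta_1(t),\zeta_p\rangle\Big\},$$

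where $g$, $g_p$ and $\zeta_p\in R^m$ are independent and standard normal. These fields satisfy A1 and A3. The null field has all $h_p=0$. Alternative $p$ has $h_p=h:=K_1/k$ and all other parameters zero.

*The tail probabilities differ.* For the null field, $\pi$ has density proportional to

$$W=\exp\Big\{\tfrac12k^2\sigma_T^2R(|\bar\chi|^2-1)+\tfrac14km\,|\overline{\chi\otimes\theta_1}|^2\Big\}.$$

Placing all points in one cube of side $1/(\ell_1L)$ gives $\int W\,d\mathbf t\ge N_1^{-k}e^{-o(kL)}$.

On $\mathcal G$ we have $\overline{\chi\otimes\theta_1}=\bar\chi\otimes\bar\theta_1+o(1)$, so $W\le\exp\{km|\bar\theta_1|^2/4+o(kL)\}$. Also, (10) confines the integer parts of the $\ell_1t_i$ to an event of Lebesgue measure at most

$$N_12^k(K/N_1)^{k-Kk/L}=N_1^{-k}e^{O(k)}.$$

Under Lebesgue measure these integer parts are independent of $\bar\theta_1$. By (12), we may therefore shrink $\mathcal G$ so that $|\bar\theta_1|^2\le1/4$ on it.

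Put $G_p=\bar\chi_p^2-|\overline{\chi_p\theta_1}|^2\ge0$. On $\mathcal G$ we have $\sum_pG_p\ge1/2$ and $\sum_p\sqrt{G_p}\le\sum_p\bar\chi_p\le2^{d/2}$. Hence $\max_pG_p\ge2^{-d-2}$. The measure $\tilde\pi$ is invariant under translations by $p/\ell_1$. With (7), this gives for every $p$

$$\tilde\pi(\mathcal G\cap\{G_p\ge2^{-d-2}\})\ge1/(3N_1).$$

Alternative $p$ adds $rh\,\chi_p(s)\chi_p(t)(1-\langle\theta_1(s),\theta_1(t)\rangle)=O(L/b^2)$ to the covariance. So (8) applies with $Y=K_1mG_p/4$. For a large fixed $K_1$, every alternative has a tail probability at least $b$ times that of the null field.

*The outputs do not differ.* Give the procedure the scaled Gaussian coefficients of all $n$ paths in advance. Let $P_\emptyset$ and $P_p$ be their laws, and let $Z_p=dP_p/dP_\emptyset$. The $Z_p$ depend on disjoint blocks of coefficients, so they are independent under $P_\emptyset$. A variance ratio $1+x$ contributes a factor $(1-x^2)^{-1/2}$ to $E_\emptyset Z_p^2$. Hence, if $n\le cb^2$ with $c$ small,

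$$E_\emptyset Z_p^2\le e^{n(m+1)h^2}\le b^{(\vartheta-2)/2}.$$

It follows that $N_1^{-1}\sum_pZ_p\to1$ in $L^2(P_\emptyset)$.

Run the procedure with the null covariance supplying the functions $C(\cdot,\tau)$. Let $D_p$ be the event that some requested location has $\chi_p(\tau)\ne0$. Off $D_p$, the covariance of alternative $p$ would give the same run. Since $\sum_p1_{D_p}\le2^dn$, the Cauchy–Schwarz inequality gives

$$\frac1{N_1}\sum_pP_p(D_p)\le\big(b^{(\vartheta-2)/2}\,2^dn/N_1\big)^{1/2}\to0.$$

So the laws of the output under the null field and under a uniformly chosen alternative are $o(1)$ apart in total variation. This contradicts (2), because $\delta<1/2$.

**The lower bound in (ii).** The procedure may now be able to visit every patch. We therefore mask the perturbation with random correlations.

*The fields.* Let $\ell_1=\lfloor\ell_0\rfloor$, $N_1=\ell_1^d$ and $\chi=\chi^{\ell_1}$. Let $\ell$ be the least multiple of $\ell_1$ with $M:=\ell^d\ge b^\gamma L$. Put $\psi=\chi^\ell$, $r=c_0\ell^{-2\beta}$ and $J=M/b^V$. By (9),

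$$L\le J\le b^{1/4},\qquad r\le1/b,\qquad rk^2/J=b^{\gamma/2+o(1)}.\tag{13}$$

Let $\mathcal S$ be the space of symmetric $M\times M$ matrices that vanish at all pairs of neighbors, including the diagonal. For $H\in\mathcal S$ with $\|H\|\le1/2$, put

$$C_H(s,t)=1-R-r+R\langle\chi(s),\chi(t)\rangle+r\langle\psi(s),(I+H)\psi(t)\rangle.$$

This covariance satisfies A1 and A3 if $c_0$ is small. Write $w_H$ for its tail probability, and let $\pi,\tilde\pi,\mathcal G$ refer to $H=0$.

Fix $\epsilon\in(0,1/10)$. Give the free entries of $H$ independent $N(0,\varsigma^2)$ laws, with $\varsigma=b^{-\gamma/2-\epsilon}$. By F3, $\|H\|\le b^{-\epsilon/2}$ with probability tending to one. For such $H$, (8) applies with

$$Y_H=\tfrac12\sigma_T^2r\langle\Psi,H\Psi\rangle,\qquad \Psi=\sum_i\psi(t_i).$$

*The noise does not change the tail probability.* Under $\pi$, the logarithm of the density of $t_i$ given the other points oscillates by $O(1)$ on each cell, by A3. This density is therefore at most $Kb^V$. For each index $\alpha$, the conditional probability that $\psi_\alpha(t_i)\ne0$ is then at most $K/J$. Conditioning successively gives $\int e^{\Psi_\alpha}d\pi\le e^{Kk/J}$.

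Put $X=(J/k)\max_\alpha\Psi_\alpha\le J$. A union bound gives, for some constant $K_2$,

$$\pi(X>x)\le e^{-xk/2J}\le e^{-x^2},\qquad K_2\le x\le J.$$

Shrink $\mathcal G$ so that $X\le K_2$ on it. We have $|\Psi|^2\le2^{d/2}k^2X/J$. So by (13), $Y_H$ is centered normal with variance at most $b^{-\epsilon}X^2$. Thus $E|e^{Y_H}-1|=o(1)$ on $\mathcal G$, and

$$E\int_{\mathcal G^c}e^{Y_H}d\pi\le\pi(\mathcal G^c)^{1/2}\Big(\int e^{b^{-\epsilon}X^2}d\pi\Big)^{1/2}=O(e^{-L^3/2}).$$

By (8), $w_H/w_0\to1$ in probability.

*A small shift does change it.* Let $I_p$ be the set of $\alpha$ with $\alpha/\ell$ within sup-distance $4/\ell_1$ of $p/\ell_1$. Its size is $J_1\asymp M/N_1=Jb^{o(1)}$, and each $\alpha$ lies in $O(1)$ of these sets. Put $h=b^{-\gamma/2+\epsilon}$. Let $\Delta_p\in\mathcal S$ equal $h/J_1$ at the non-neighbor pairs in $I_p\times I_p$, and zero elsewhere. Then $\|\Delta_p\|_{HS}\le h$.

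Let $\mathcal A_p\subset\mathcal G$ be the set on which (10) holds with center $p$. By translation invariance, $\tilde\pi(\mathcal A_p)\ge1/(3N_1)$. On $\mathcal A_p$ we have $\sum_{\alpha\in I_p}\Psi_\alpha\ge k/2$ and $|\Psi|^2=o(k^2)$. Hence

$$\langle\Psi,\Delta_p\Psi\rangle\ge\frac h{J_1}\Big(\frac{k^2}4-3^d|\Psi|^2\Big)\ge\frac{hk^2}{8J_1},$$

and $Y_{\Delta_p}\ge b^{\epsilon/2}$ by (13). The $\tilde\pi$-average of $Y_H$ over $\mathcal A_p$ tends to zero in probability. Also $Y_{\Delta_p}\ge0$ everywhere. So (8) and Jensen's inequality give, in probability and uniformly in $p$,

$$w_{H+\Delta_p}/w_0\to\infty,\qquad w_{H-\Delta_p}/w_0\le1+o(1).\tag{14}$$

*The sign of the shift cannot be found.* Let $n\le b^{\gamma-5\epsilon}$. The matrix $H$ enters a path only through a term $\sqrt r\langle\psi(t),x\rangle$ with $x\sim N(0,I+H)$. Give the procedure all these vectors $\mathbf x=(x_1,\dots,x_n)$ in advance, and treat the other coefficients as part of its random seed.

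Let $q(\mathbf x|H)$ be the density of $\mathbf x$, and let $\phi$ be the density of $H$ on $\mathcal S$. When $\|H\|>1/2$, let $q$ be any fixed density. Extend the procedure arbitrarily to answers that cannot otherwise occur.

The function $C_H(\cdot,\tau)$ depends on at most $2^d$ rows of $H$. Call the entries of these rows, and their mirror images, *revealed*. Split $\Delta_p=\Delta_p'+\Delta_p''$ into its parts on the entries revealed and not revealed by the end of the run. Always $\sum_p\|\Delta_p'\|_{HS}^2\le Knh^2/J_1$. So under the density $p_0=\phi(H)q(\mathbf x|H)$, some fixed $p$ satisfies

$$E_0\|\Delta_p'\|_{HS}^2/\varsigma^2\le Knh^2/(\varsigma^2M)\to0.\tag{15}$$

Fix this $p$ and drop it from the notation.

The two experiments in (14) have densities $\phi(H\mp\Delta)q(\mathbf x|H)$. For fixed $\mathbf x$ and seed, changing unrevealed entries does not change the run. Hence $H\mapsto H\pm\Delta''$ is a bijection of $\mathcal S$ that preserves Lebesgue measure and the output. The two output laws are therefore also induced by the probability densities

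$$p_\pm=\phi(H\mp\Delta')\,q(\mathbf x|H\pm\Delta'').$$

Suppose that $\|H\|\le1/4$. Put $\Sigma=I+H$, $A=\Sigma^{-1/2}\Delta''\Sigma^{-1/2}$ and $y_l=\Sigma^{-1/2}x_l$. The terms linear in $\Delta$ cancel in the product $p_+p_-$, and

$$\frac{\sqrt{p_+p_-}}{p_0}=e^{-\|\Delta'\|_{HS}^2/4\varsigma^2}\det(I-A^2)^{-n/4}\exp\Big\{-\frac12\sum_l\langle y_l,A^2(I-A^2)^{-1}y_l\rangle\Big\}.$$

The first factor tends to one in probability by (15), and the second is at least one. The sum in the third is at most

$$K\sum_l|\Delta''\Sigma^{-1}x_l|^2\le Kh^2\|G\|^2,$$

where the columns of the $J_1\times n$ matrix $G$ are the restrictions of $\Sigma^{-1}x_l$ to $I_p$. By F3, this bound has conditional mean at most $Kh^2(n+J_1)\to0$ given $H$.

Thus the Hellinger affinity of $p_+$ and $p_-$ tends to one, and the two output laws are $o(1)$ apart in total variation. With (14), this contradicts (2). Since $\epsilon$ is arbitrarily small, the proof is complete. ∎

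### PROOF OF THEOREM 2.3

**The upper bound.** Fix $q>q_\delta$. Run Algorithm 1 with $n=\lceil Vk^2Lq^2/\eta^2\rceil$, so that $\varsigma\to\eta/q$. By Lemma 3.3, with probability tending to one,

$$\frac{\hat w_1}{w(b)}=(1+o(1))\Big\{1+\int_{\mathcal G}Y\,d\tilde\pi+\int_{\mathcal G}(e^Y-1-Y)\,d\tilde\pi\Big\}+o(1).$$

The first integral is an average of $n$ independent copies of a centered Gaussian quadratic form, and its variance is at most $(1+o(1))\varsigma^2$. Such forms have kurtosis at most $15$, so the Berry–Esseen theorem applies uniformly. The second integral is nonnegative, and for small $\eta$ its mean is at most $\varsigma^2$.

Allow the second integral an error of $\eta^{3/2}$. The upper limit of the failure probability is then at most

$$2\Phi(-q(1-\sqrt\eta))+\sqrt\eta/q^2,$$

which is below $\delta$ for small $\eta$. Let $q\downarrow q_\delta$.

**The lower bound.** Apply Lemma 3.4 with the largest allowed $\ell\le\ell_0$, so that $m\sim2VL$. Fix $a\in(0,1)$. The fields

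$$f_r(t)=\sqrt{1-r}\,g+\sqrt r\,\langle\theta(t),\zeta\rangle,\qquad 0<r\le r_0:=\frac{am}{k\sigma_T^2},\tag{16}$$

are admissible, where $g$ and $\zeta\in R^m$ are independent and standard normal. For $r=r_0$, the density of $\pi$ is proportional to $e^{akm|\bar\theta|^2/2}$. By (12) and (7), $\bar\theta\to0$ in $\tilde\pi$-probability.

Fix $\omega>\log\frac{1+\eta}{1-\eta}$ and an integer $j_0$. Put $h=2\omega/(akm)$ and $r_j=r_0(1-jh)$ for $0\le j\le j_0$. Then (8) applies with $Y=j\omega(1-|\bar\theta|^2)$, so the tail probabilities satisfy $w_j/w_0\to e^{j\omega}$. The intervals $[(1-\eta)w_j,(1+\eta)w_j]$ are thus eventually disjoint.

Suppose that $n=\lfloor Vk^2L/\varsigma^2\rfloor$ paths suffice along a sequence of levels, with $\varsigma$ fixed. Let $p_j$ be the density of $n$ copies of $(\sqrt{1-r_j}\,g,\sqrt{r_j}\,\zeta)$. Then

$$(j_0+1)(1-\delta)\le\int\max_jp_j\le1+\sum_{j<j_0}\int(p_{j+1}-p_j)_+.$$

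Under $p_j$, the central limit theorem shows that $\log(p_{j+1}/p_j)$ tends to $N(-D^2/2,D^2)$, where

$$D^2=\lim nmh^2/2=\omega^2/(a\varsigma)^2.$$

The first coordinate does not contribute, because $n(r_0h)^2\to0$. Each integral in the last sum therefore tends to $2\Phi(D/2)-1$. Letting $j_0\to\infty$ gives $\omega/(2a\varsigma)\ge q_\delta$.

Finally, let $a\uparrow1$ and let $\omega$ decrease to its lower limit. We obtain

$$\liminf_{b\to\infty}\frac{n_{\rm ord}(b)}{Vk^2L}\ge\frac{q_\delta^2}{\operatorname{artanh}^2\eta},$$

which matches the upper bound as $\eta\to0$. ∎

### PROOF OF THEOREM 2.4

**The lower bound.** Take (16) with $r=r_0$, and put $A=\sqrt{1-r_0}\,g$. By (11),

$$\log\mathcal I\le\sigma_TA+a|\zeta|^2/(2k)+o(m).\tag{17}$$

Fix a small $\epsilon>0$, and let $\Omega=\{\mathcal I>e^b,\ |\zeta|^2\le\epsilon^2km\}$. Since $a<1$,

$$P(\mathcal I>e^b,\Omega^c)\le e^{-kb}E[\mathcal I^k;|\zeta|^2>\epsilon^2km]\le\exp\{-kb+k^2\sigma_T^2(1-r_0)/2-ckm\}.$$

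This is $o(w(b))$ by (7), because $|S|^2\ge k^2\sigma_T^2(1-r_0)$ for every configuration.

Let $P$ and $P'$ be the laws of the coefficients $(\sqrt{1-r}\,g,\sqrt r\,\zeta)$ for $r=r_0$ and $r=\epsilon r_0$. On $\Omega$, (17) gives $A\ge b/\sigma_T-Km$. Hence, on $\Omega$,

$$\log\frac{dP'}{dP}\ge\frac{(1-\epsilon)r_0A^2}2-\frac{|\zeta|^2}{2\epsilon}-1\ge\big(a(1-\epsilon)-\epsilon-o(1)\big)VkL.$$

A likelihood ratio free of $C$ also has mean one under $P'$. So

$$Q(\Omega)=E[Z;\Omega]\le\sup_\Omega\frac{dP}{dP'}.$$

Suppose that $\log n\le a'VkL$ for a fixed $a'<1$. Choose $a$ and $\epsilon$ with $a(1-\epsilon)-\epsilon>a'$. With probability tending to one, no replicate falls in $\Omega$. The replicates outside $\Omega$ contribute a nonnegative amount with mean $o(w(b))$. Thus the estimator divided by $w(b)$ tends to zero in probability, and (2) fails.

**The upper bound.** Define $x_0$ by $\int e^{\sigma x_0}d\lambda=e^b$. Then $x_0=b/\sigma_T+O(L)$, and the probability measure $\nu=e^{\sigma x_0-b}\lambda$ has density at most $b^K$. For every real $y$ we have $e^{\sigma(t)y}\le1+e^{u_ty}$. So on $\{\mathcal I>e^b\}$,

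$$1<\int e^{\sigma(f-x_0)}d\nu\le e^{-\sigma_0}\Big(1+\int e^{u_t(f(t)-x_0+1)}\nu(dt)\Big).$$

Also $u_t(x_0-1)-u_t^2/2=x_0^2/2+O(b)$. Hence (3) satisfies $Z\ge e^{x_0^2/2-Kb}$ on this event.

On the other hand, $\mathcal M_0\ge e^{kb}P(g>x_0)$. By Lemmas 3.1 and 3.2 and by (7),

$$w(b)\ge\exp\{-x_0^2/2-VkL-Kb\}.$$

The relative second moment $E[1/Z;\mathcal I>e^b]/w(b)^2$ is therefore at most $e^{VkL+Kb}$. Chebyshev's inequality completes the proof. ∎

## 4. PROOFS OF LEMMAS

### PROOF OF LEMMA 3.1

**The trace.** We have

$$\operatorname{tr}B=\sum_{i,j}\sigma_i\sigma_j(1-C(t_i,t_j))=\Big(\sum_i\sigma_i\Big)^2-|S|^2,$$

which gives the stated identity. If all points lie in one cell, then $\operatorname{tr}B\le Kk$. By convexity of $x^k$,

$$\mathcal M\ge e^{-Kk}\sum_jE\Big(\int_{T_j}e^{\sigma g}d\lambda\Big)^k\ge e^{-Kk}N^{1-k}\mathcal M_0.$$

This proves the moment bound. Markov's inequality then gives the trace bound in (b) outside a set of measure $e^{-k}$.

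**Part (a) and the individual points.** Put $\Lambda(z)=kF(z)-|z|^2/2$. For every $z$,

$$\mathcal M\,d\pi=e^{\Lambda(z)+|S-z|^2/2}\,d\rho_z^k,\qquad\text{and so}\qquad\Lambda(z)\le\log\mathcal M.\tag{18}$$

Take $z=kv(t_*)$ with $\sigma(t_*)=\sigma_T$. By (6), $\log\mathcal M\ge k^2\sigma_T^2/2-KkL$. Since $\lambda(T)\le K$, part (a) holds outside a set of measure $e^{-kL}$. Writing $v_i=v(t_i)$, it implies

$$\sum_i|v_i-S/k|^2=\sum_i\sigma_i^2-|S|^2/k\le KL.\tag{19}$$

Given the other points, the law of $t_i$ is at most $K\rho_{S-v_i}$. By (6), $\langle v_i,S-v_i\rangle$ is within $L^4/2$ of $\max_t\langle v(t),S-v_i\rangle$, except with probability $b^Ke^{-L^4/2}$. This maximum is at least $|S|^2/k-K$. So we may assume that $\langle v_i,S\rangle\ge k\sigma_T^2-L^4$ for all $i$. Then

$$|v_i-S/k|^2\le2L^4/k,\qquad \sigma_T-\sigma_i\le KL^4/k.\tag{20}$$

**Reduction to product measures.** Sample $\lceil\sqrt k\rceil$ of the $v_i$ with replacement, and multiply their average by $k$. By (19), its mean squared distance from $S$ is at most $K\sqrt kL$. Rounding the sampled points to a grid of mesh $b^{-1/\beta}$ moves it by $O(1)$. Hence there is a fixed set of at most $e^{K\sqrt kL}$ vectors $z$, of the form required in (c), such that every configuration satisfying (a) has $|S-z|^2\le K\sqrt kL$ for one of them.

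Assign such a $z$ to each of these configurations. By (18) and a union bound over $z$, the following can be discarded at a total $\pi$-cost of $o(e^{-L^3})$:

- the configurations whose $z$ has $\Lambda(z)<\log\mathcal M-k^{0.55}$;
- for each $z$, the configurations assigned to $z$ that lie in a prescribed set of $\rho_z^k$-measure at most $e^{-k^{0.55}}$.

Put $x(t)=\sqrt k\,(v(t)-z/k)$, and let $\tilde x=x1_{(|x|^2\le L^5)}$. Apply F2 to the vectors $\Pi_0v_i$, and to the operators $\tilde x(t_i)^{\otimes2}$ in Hilbert–Schmidt norm. By the second item, we may assume (c) and also

$$\Big\|\frac1k\sum_i\tilde x(t_i)^{\otimes2}-\int\tilde x^{\otimes2}d\rho_z\Big\|_{HS}\le\frac1L.\tag{21}$$

By (20), $\tilde x(t_i)=x(t_i)$ for all $i$.

**The operator norm.** For a retained $z$ and any $y$, we have $\Lambda(z+\sqrt k\,y)\le\log\mathcal M\le\Lambda(z)+k^{0.55}$. Equivalently,

$$\log\int e^{\langle x,y\rangle}d\rho_z\le|y|^2/2+k^{-0.45}.$$

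Take $y=\pm u/L$ for a unit vector $u$, and use $\cosh s\ge1+s^2/2$. This gives $\int\langle x,u\rangle^2d\rho_z\le1+o(1)$. By (21), $\sum_i\langle x(t_i),u\rangle^2\le(1+o(1))k$.

A variance is at most the second moment about any point. Therefore

$$\langle Bu,u\rangle\le k\sum_i\langle\sigma_T\mathbf e(t_i)-z/k,u\rangle^2=\sum_i\big\langle x(t_i)+\sqrt k(\sigma_T-\sigma_i)\mathbf e(t_i),u\big\rangle^2.$$

By (20), $\sqrt k(\sigma_T-\sigma_i)=o(1)$. So the right side is at most $(1+o(1))k$, uniformly in $u$. ∎

### PROOF OF LEMMA 3.2

Write $w(b)=E[\mathcal I^k\mathcal I^{-k};\mathcal I>e^b]$, expand $\mathcal I^k$, and apply the Cameron–Martin formula. This gives

$$w(b)=e^{-kb}\int e^{|S|^2/2}\,E[e^{-k(X-b)};X>b]\,d\lambda^k,\qquad X=F(S)+\log\int e^{\langle v,\xi\rangle}d\rho_S.$$

The inner expectation is at most one. So by (7), the set $\mathcal G^c$ contributes $o(\bar w)$.

Fix $\mathbf t\in\mathcal G$. Put $\mathbf a=S/|S|$ and $g=\langle\mathbf a,\xi\rangle$. Write $\langle v(t),\xi\rangle=g\langle v(t),\mathbf a\rangle+W(t)$, where $W$ is independent of $g$. Let

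$$A=\{t:\langle v(t),S\rangle\ge k\sigma_T^2-L^4\}.$$

Then $\rho_S(A^c)\le b^Ke^{-L^4}$. On $A$ we have $\langle v(t),\mathbf a\rangle=\sigma_T+O(L^4/k)$ and $\operatorname{Var}W(t)=O(L^4/k)$.

By F1, outside an event of probability $O(e^{-cL^4})$, we have $|W|\le b^{-1/3}$ on $A$ and $|W|\le L^2$ on $T$. For such $W$, uniformly in $|g|\le L^2$,

$$X=F(S)+\sigma_Tg+O(b^{-1/3}),\qquad \partial X/\partial g=\sigma_T+o(1).$$

Thus $X$ crosses $b$ once in this range, at

$$g_0=(b-F(S))/\sigma_T+O(b^{-1/3})=O(L).$$

Integrating $e^{-k(X-b)}\varphi(g)$ over $[g_0,L^2]$ gives $(1+o(1))\varphi(g_0)/(k\sigma_T)$. The excluded values of $W$ and $g$ contribute $O(e^{-cL^4})$, which is negligible because $\varphi(g_0)\ge e^{-KL^2}$. Finally, $\varphi(g_0)=(1+o(1))\varphi((b-F(S))/\sigma_T)$. ∎

### PROOF OF LEMMA 3.3

We have

$$Y=-\frac1{2n}\sum_{l=1}^n\big(\langle B\xi_l,\xi_l\rangle-\operatorname{tr}B\big),$$

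so $\operatorname{Var}Y=\|B\|_{HS}^2/(2n)$. On $\mathcal G$, Lemma 3.1(b) gives

$$\|B\|_{HS}^2\le\|B\|\operatorname{tr}B\le(2V+o(1))k^2L.$$

Since $\|B\|/n\to0$, the chi-square moment generating function gives $\log Ee^{\pm Y}=(1+o(1))\|B\|_{HS}^2/(4n)$. This proves the moment bounds.

Next we show that, with probability tending to one,

$$|\hat C-C|\le(L/b)(1-C)+b^{-3}\quad\text{on }T^2.\tag{22}$$

Both $D=\sqrt{2-2C}$ and $\hat D=\sqrt{2-2\hat C}$ are pseudometrics. For a fixed pair of points, $|\hat D-D|\le LD/(4b)$ except with probability $2e^{-cL^2}$. This therefore holds for all pairs in a grid of mesh $b^{-5/\beta}$, with probability tending to one. By F1 and Markov's inequality, again with probability tending to one, every point is within $b^{-4}$ of its nearest grid point in both pseudometrics. The triangle inequality now gives (22).

Assume (22). Then $|Y|\le(L/2b)\operatorname{tr}B+1$. Jensen's inequality and Lemma 3.1 give $\int e^{2Y}d\pi\le e^{KL^2}$. By the Cauchy–Schwarz inequality, $\int_{\mathcal G^c}e^Yd\pi\le e^{-L^3/3}$.

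For $\mathbf t\in\mathcal G$, put $U(t)=k\sigma_T^2-\langle v(t),S\rangle\ge0$. Substituting $\hat C$ for $C$ changes the exponent in the definition of $F(S)$ by at most $(L/b)U+Kb^{-2}$. Moreover,

$$\int e^Ud\rho_S=\lambda(T)\,e^{k\sigma_T^2-F(S)}\le b^K.$$

By Jensen's inequality, $F(S)$ therefore changes by $O(L^2/b)$ in either direction. The remaining assertions follow as in (8). ∎

### PROOF OF LEMMA 3.4

Divide the torus into $\ell^d$ equal cubes $A$. Let the $U_{j,A}$ be independent and uniform on $[0,2\pi]$. For $1\le j\le m/2$, put

$$\phi_j(t)=\sum_A\big(1-\ell\operatorname{dist}_\infty(t,A)\big)_+U_{j,A},\qquad \theta=\sqrt{2/m}\,(\cos\phi_j,\sin\phi_j)_{j\le m/2}.$$

This map is $K\ell$-Lipschitz. For fixed $t$, the phases $\phi_j(t)$ are independent and uniform modulo $2\pi$. A uniform phase $\phi$ satisfies $Ee^{s\cos\phi}\le e^{s^2/4}$. Hence $Ee^{\langle y,\theta(t)\rangle}\le e^{|y|^2/2m}$.

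Fix $y$, and put

$$X_A=\int_A\exp\{\langle y,\theta(t)\rangle-|y|^2/2m\}\,dt.$$

Then $0\le X_A\le\ell^{-d}e^{m/2}\le1$ and $\sum_AEX_A\le1$. Group the cubes by their positions modulo $3$. Within each of the $3^d$ groups the $X_A$ are independent, so $E\exp(\sum X_A)\le e^2$ for each group. It follows that

$$P\Big(\sum_AX_A>3^dm^2\Big)\le3^de^{2-m^2}.$$

The ball $|y|\le2m$ has a $1$-net with at most $(5m)^m$ points. For large $m$, some realization therefore has $\sum_AX_A\le3^dm^2$ at every net point. Moving $y$ by at most one within the ball changes the exponent by at most $3$. This proves (11) on the ball. Outside it, (11) follows from $|y|\le|y|^2/2m$.

Finally, let $a<a'<1$, and let $\zeta$ be standard normal in $R^m$. By (11),

$$\int e^{a'km|\bar\theta|^2/2}d\mathbf t=E\Big(\int_Te^{\sqrt{a'm/k}\,\langle\zeta,\theta(t)\rangle}dt\Big)^k\le e^{o(km)}Ee^{a'|\zeta|^2/2}=e^{o(km)}.$$

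So the integral in (12) is at most $\exp\{-(a'-a)\epsilon km/2+o(km)\}$. ∎
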